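\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\cc}{{\scshape CongestedClique}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Br}{\mathsf{Bridge}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Near-Linear-Work Sampling of Random Walks on Undirected Graphs,\\ in Parallel and in the Congested Clique}
\author{Claude}
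\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $\tau$-step random walk on an undirected graph with $n$ vertices, $m$ edges and polynomially bounded integer weights can be sampled, within inverse polynomial total variation distance, using $\tO(m+\tau)$ work and polylogarithmic depth. The work is optimal up to polylogarithmic factors. To our knowledge, all earlier algorithms of polylogarithmic depth either build a long walk from every vertex, which takes $\Omega(n\tau)$ work, or compute dense powers of the transition matrix.

In the \cc{} model, Pemmaraju, Roy, and Sobel (PODC 2025) sample such a walk in $\tO(1+\tau/n)$ rounds. We determine how far this can be improved for approximate sampling, when each step of the walk is assigned in advance to a machine that must output it. If the busiest machine has $q$ steps, with $n\le q\le n^2$, then the round complexity is $\tilde\Theta(q/n)$, and the lower bound is unconditional. So for $n\le\tau\le n^2$ their bound is nearly optimal when one machine outputs the whole walk. When the output is spread evenly, the complexity is $\tilde\Theta(\tau/n^2)$ for $n^2\le\tau\le n^3$, and a walk of quadratic length takes polylogarithmically many rounds.

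Our algorithm fills in the walk from the top down. A random ranking of the states yields a family of shortcuts, each of which the walk uses only a few times. The shortcut walk is then assembled from a small stock of paths that can be refilled in polylogarithmic depth without any change in its distribution.
\end{abstract}

\section{Introduction}
A sequential algorithm takes a $\tau$-step random walk in $\tO(m+\tau)$ time, by reading the graph and taking the steps one after another. Although each step depends on the previous one, the walk can also be sampled in polylogarithmic parallel time, and two methods for this are known. The \emph{bottom-up} method generates short walks at all vertices and joins them by repeated doubling \cite{KNP,BCX,LMOS}. It cannot tell in advance where the first half of the walk will end, so it prepares a second half at every vertex and does $\Omega(n\tau)$ work. The \emph{top-down} method samples the endpoint and then recursively samples midpoints \cite{AHSS,PRS}. It needs powers of the transition matrix, which are dense. For an $n$-step walk on a sparse graph, both methods do at least quadratic work on a problem that has a linear-time sequential solution.

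Pemmaraju, Roy, and Sobel \cite{PRS} studied both methods in the \cc{} model, where work translates into bandwidth. They wanted to run the Aldous--Broder algorithm \cite{Aldous,Broder}, which reads off a uniform spanning tree from a walk that covers the graph. With top-down filling and Schur complements they sample a spanning tree in $\tO(n^{0.657})$ rounds. With load-balanced doubling they sample a $\tau$-step walk in $\tO(1+\tau/n)$ rounds. They also explain why both methods seem to run out of bandwidth at these bounds \cite[Section 1.4]{PRS}.

The first result has since been improved to polylogarithmically many rounds by Anari and Haqi \cite{AH}, who use a Markov chain on spanning trees and do not take a walk on the graph. This paper is about the second result. The clique moves $n^2$ words per round, yet doubling produces only about $n$ steps of a given walk per round. We show that the loss of a factor $n$ can be avoided, both in the clique and on a PRAM.

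\subsection{Preliminaries}\label{sec:prelim}
The input is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, a start vertex $s$, and a length $\tau\ge1$. Let $N=n+\tau$, which we may assume is larger than a suitable constant. Edge weights are positive integers bounded by $N^{O(1)}$. The walk $X_0=s,X_1,X_2,\ldots$ leaves a vertex along an edge chosen in proportion to its weight. The notations $\tO$ and $\tilde\Theta$ hide powers of $\log N$, even when we discuss a small subproblem. ``With high probability'' (w.h.p.) means with probability $1-N^{-C}$ for a constant $C$ of our choice.

An \emph{absorbing chain} is given by a substochastic matrix $\bQ$ on a finite set $\Omega$. The mass missing from a row goes to a final state $\dagger$, which is reached almost surely. For $W\subseteq\Omega$, the \emph{Green's function} $g_W(x,y)$ is the expected number of visits to $y$ that the chain started at $x$ makes before it leaves $W$. Time $0$ counts, and $g_W(x,y)=0$ unless $x,y\in W$. We write $g=g_\Omega$. Note that $g_W\le g$, and that the strong Markov property gives
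\begin{equation}\label{eq:green}
g_W(x,y)=\Pr\nolimits_x[\text{the chain visits $y$ before leaving $W$}]\cdot g_W(y,y).
\end{equation}
We use the following form of the Chernoff bound. It follows from $e^\epsilon-1\le\epsilon(1+\epsilon)$.

\begin{fact}\label{fact:chernoff}
If $Y_1,Y_2,\ldots$ are independent and lie in $[0,y_{\max}]$, then for $0<\epsilon\le1$ and $t>0$,
$\Pr\big[\sum_i Y_i>(1+\epsilon)\sum_i\E Y_i+t\big]\le e^{-\epsilon t/y_{\max}}$.
\end{fact}

\subsection{Our Results}

\paragraph{Main Result: Random Walks in Near-Linear Work and Polylogarithmic Depth}

\begin{theorem}\label{thm:main}
Fix $c>0$. There is a randomized PRAM algorithm that takes a connected undirected graph with positive integer weights bounded by $N^{O(1)}$, a vertex $s$, and a length $\tau$, and outputs a sequence whose law is within total variation distance $N^{-c}$ of the random walk $(X_0,\ldots,X_\tau)$ from $s$. It uses $\tO(m+\tau)$ work and $\polylog N$ depth.
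\end{theorem}

The work matches the size of the input and output up to polylogarithmic factors. Nothing is assumed about degrees, mixing time or hitting times.

\paragraph{Remark.} By the standard simulation of a PRAM \cite{GSZ}, the algorithm runs in $\polylog N$ rounds of the MPC model, with $N^\epsilon$ memory per machine for any fixed $\epsilon>0$ and $\tO(m+\tau)$ memory in total.

\paragraph{Tight Bounds in the Congested Clique}
In a distributed setting we have to say who outputs the walk. We call the pair $(X_{t-1},X_t)$ \emph{step} $t$. An \emph{output assignment} names, for every $t\in\{1,\ldots,\tau\}$, one machine that must output step $t$. The assignment is fixed before the graph is given. Its \emph{load} is the largest number of steps assigned to a single machine.

\begin{theorem}\label{thm:cc}
Fix $c>0$ and an output assignment of load $q\le n^2$.
\begin{itemize}
\item On connected undirected graphs with positive integer weights bounded by $n^{O(1)}$, the walk can be sampled within total variation distance $n^{-c}$ in $\tO(1+q/n)$ rounds of the \cc{}.
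\item If $q\ge n$, then sampling it within total variation distance $1/4$ requires $\Omega(q/(n\log n))$ rounds, even on unweighted graphs and with shared randomness.
\end{itemize}
\end{theorem}

In \cite[Theorem 2]{PRS} the start vertex holds the whole walk, so $q=\tau$. For $n\le\tau\le n^2$, Theorem~\ref{thm:cc} shows that only polylogarithmic factors can be removed from that result. Spreading the output evenly does not speed up doubling, whose first iteration already moves $n\tau$ edges. Our algorithm then takes $\tO(1+\tau/n^2)$ rounds, which is tight for $n^2\le\tau\le n^3$.

\subsection{Overview of Our Algorithm and Key Techniques}

\paragraph{A first attempt.}
Consider an $n$-step walk on a regular expander. Give each vertex a geometrically distributed rank, as in a skip list \cite{Pugh}. At each vertex of rank $i$, store a few independent paths that run until they next meet a vertex of rank at least $i$. About $n/2^i$ vertices have rank $i$ and their paths have length about $2^i$, so the whole stock has size $\tO(n)$. A long walk can be assembled from polylogarithmically many stored paths, and a path of rank $i$ can be assembled in the same way from paths of lower rank. On a general graph this plan meets two bottlenecks.

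\begin{description}
\item[Bottleneck 1:] The graph may contain many \emph{traps}, which the walk is unlikely to enter but which hold it for a long time if it does. We cannot afford to prepare a long stay in every trap. We could instead jump to the exit of a trap by solving a linear system, but traps may overlap and be nested at many scales.
\item[Bottleneck 2:] The exit from a trap depends on the entry point, and we cannot afford one linear system for each entry point. If several entry points share a stock through rejection sampling, most stored paths are wasted. Since paths of one rank are built from paths of lower ranks, even a constant factor of waste per rank would compound to a polynomial.
\end{description}

\paragraph{Shortcuts from a random ranking.}
We rank states first by their probability of being visited and then at random. The \emph{region} of a state $v$ consists, roughly, of the states from which the walk has a fair chance of reaching $v$ before any state of higher rank. Every state lies in few regions. We prove that every state $x$ is \emph{tied} to some $v$, meaning that a walk confined to the region of $v$ moves freely between $x$ and $v$ (Lemma~\ref{lem:cover}). The \emph{coarse walk} jumps from $x$ straight to the exit of that region, and it uses each region only polylogarithmically often. Moreover, the exit distribution from $x$ is at most a polylogarithmic multiple of the one from $v$, so all states tied to $v$ can share one stock.

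\paragraph{A stock that refills itself.}
We do use rejection sampling, but we never throw a rejected path away. We remove only the accepted path, and later put an independent path with the same conditional law in its place. This restores the law of the stock exactly. The replacement is assembled from the stock of lower ranks, which leaves further holes, and so refilling proceeds in waves of decreasing rank. In expectation, all the waves together draw from each stock exactly as often as the original walk, taken one coarse step at a time, would have used the corresponding region. Hence there is no waste to compound.

\paragraph{Filling in the shortcuts.}
Each jump of the coarse walk leaves a gap with known endpoints, and we fill all gaps recursively and in parallel. To make progress, we first split every vertex into enough \emph{clones} that each clone is unlikely to be visited. The number of clones is near-linear in the size of the subproblem and the expected length of its walk. Every region is then unlikely to be used, and the expected total size of the subproblems halves at each level.

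\begin{tcolorbox}[title=Outline 1. Filling one gap,colback=white,colframe=black]
\begin{enumerate}
\item Write the missing part of the walk as an absorbing chain, and split the vertices into clones.
\item Rank the clones, compute their regions, and tie every clone to a region.
\item Build the stock of paths in increasing order of rank.
\item Assemble one complete coarse walk from the stock.
\item In parallel, fill the gap left by each jump of the coarse walk.
\end{enumerate}
\end{tcolorbox}

\subsection{Barriers to Further Improvements}
\begin{description}
\item[Direction 1:] \textbf{Directed graphs.} The symmetry of $G$ is used only in Lemma~\ref{lem:solve}, to solve linear systems and to estimate diagonal entries of their inverses. An extension to directed graphs would need a directed version of that lemma.
\item[Direction 2:] \textbf{Fewer logarithms and exact samples.} Our polylogarithmic factors are large, and our samples are approximate. Doubling is exact, needs only $O(\log\tau)$ iterations, and returns a walk from every vertex. We improve on it in work and bandwidth for a single walk.
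\item[Direction 3:] \textbf{Other forms of output.} Our lower bound uses the fact that some machine must report many edges that it does not hold. It does not apply if only the endpoint is required, or if every vertex reports only the times at which it is visited. For decision problems, strong lower bounds in this model would imply new circuit lower bounds \cite{DKO}.
\end{description}

\subsection{Other Related Work}
Teng \cite{Teng} and Anari, Hu, Saberi, and Schild \cite{AHSS} use parallel random walks to sample spanning trees and arborescences with polynomial work. In the MPC model, {\L}\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{LMOS} sample independent walks from all vertices in $O(\log\tau)$ rounds with $\tO(m\tau)$ total memory. Kapralov, Lattanzi, Nouri, and Tardos \cite{KLNT} sample many walks from one source, with a memory bound that contains a term $m\cdot\mathrm{poly}(\tau)$. Stitching from a stock of short walks, with more generated on demand, was used in streaming by Das Sarma, Gollapudi, and Panigrahy \cite{DGP}, and in the {\scshape Congest} model by Das Sarma, Nanongkai, Pandurangan, and Tetali \cite{DNPT}. In both cases the number of passes or rounds grows like $\sqrt\tau$.

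Several of our ingredients come from earlier work. We follow \cite{PRS} in sampling the endpoint first, filling the walk top-down, and skipping over eliminated states. Shortcutting with Laplacian solvers is due to Kelner and M\k{a}dry \cite{KM}, and shortcut regions defined by hitting probabilities were used by Schild \cite{Schild}. Balancing the demand for stored walks by means of an invariant measure is an idea from \cite{LMOS}. Random elimination orders were used for Laplacians by Kyng and Sachdeva \cite{KS}. Our lower bound applies the output-counting method that was developed for triangle listing \cite{IL,PaRS}.

\subsection{The PRAM and Congested Clique Models}
The \emph{work} of a PRAM algorithm is its total number of operations, and its \emph{depth} is its parallel running time. The usual variants of the PRAM simulate one another with polylogarithmic overhead, so we do not distinguish them. We use parallel sorting and prefix sums freely.

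The \cc{} has one machine per vertex, which initially knows the edges at that vertex. In a round, every machine may send a separate $O(\log n)$-bit message to every other machine. By Lenzen's theorem \cite{Lenzen}, a set of messages can be delivered in $O(1)$ rounds whenever each machine is the source and the destination of $O(n)$ of them.

\subsection{Solving Laplacian Systems in Parallel}
We use the solver of Peng and Spielman \cite{PS} and the resistance estimates of Spielman and Srivastava \cite{SS}.

\begin{fact}\label{fact:solver}
Let $\bM$ be the Laplacian of a connected undirected graph with $k\le N^{O(1)}$ edges, with the row and column of one vertex deleted. Suppose that all edge weights lie between $2^{-\polylog N}$ and $2^{\polylog N}$. With $\tO(k)$ work and $\polylog N$ depth, w.h.p.\ one can
(i) compute $\bM^{-1}y$ to error $2^{-\polylog N}\|y\|_2$, for a given vector $y$ and any fixed polylogarithm, and
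(ii) estimate all diagonal entries of $\bM^{-1}$ within a factor $3/2$.
\end{fact}

The entries in (ii) are the effective resistances to the deleted vertex, and \cite{SS} obtains them from $O(\log N)$ calls to (i).

\section{Sampling a Random Walk with Near-Linear Work}
We first describe the algorithm with exact arithmetic and exact solutions of linear systems. Section~\ref{sec:compute} shows how to compute the quantities it needs, and Section~\ref{sec:precision} removes the assumption of exactness.

\subsection{Bridges and Clones}\label{sec:bridges}
Add $\eta=N^{-c-3}$ to every entry of the weighted adjacency matrix, including the diagonal. Call the result $\mathbf A$, let $d_u$ be its row sums, and let $\bP[u,u']=\mathbf A[u,u']/d_u$. This changes the law of a $\tau$-step walk by at most $n\tau\eta\le N^{-c-1}$, so it suffices to sample the walk of $\bP$. Every entry of $\bP$ is at least $N^{-O(1)}$. The words ``edge'' and ``degree'' will still refer to $G$. Let $\gamma=1-1/(2\tau)$.

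\begin{definition}[Bridge]
For $f:V\to[0,\gamma]$ and $a,b\in V$, $\Br(f,a,b)$ is the distribution on finite sequences $(u_1,\ldots,u_k)$, $k\ge0$, with probabilities proportional to the weights
\[
\bP[a,u_1]f(u_1)\,\bP[u_1,u_2]f(u_2)\cdots f(u_k)\,\bP[u_k,b].
\]
The empty sequence has weight $\bP[a,b]$. We write $\len$ for the expectation of $k$ and $U$ for the support of $f$. We let $\size(f)=\sum_{u\in U}(1+\deg_U(u))$, where $\deg_U$ is the unweighted degree in $G[U]$.
\end{definition}

\noindent\textbf{The initial bridge.}
Let $k$ be independent of the walk, with $\Pr[k=j]=(1-\gamma)\gamma^j$ for $j\ge0$. The law of $X_{k+1}$ is row $s$ of $(1-\gamma)\bP(\bI-\gamma\bP)^{-1}$. Given $X_{k+1}=b$, the sequence $(X_1,\ldots,X_k)$ has law $\Br(f,s,b)$ with $f\equiv\gamma$. We sample $b$ and then this bridge. With probability $\gamma^\tau\ge1/2$ we have $k\ge\tau$, and conditioned on this event the first $\tau$ steps form a random walk from $s$.

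\medskip\noindent\textbf{A bridge as an absorbing chain.}
Fix $(f,a,b)$. For $u\in V$, let $\phi(u)$ be the total weight of all sequences in the definition of $\Br(f,u,b)$. Then $\phi(u)=\bP[u,b]+\sum_{u'}\bP[u,u']f(u')\phi(u')$, and $N^{-O(1)}\le\phi(u)\le2\tau$. Put
\[
\bQ_0[u,u']=\bP[u,u']\,f(u')\,\phi(u')/\phi(u).
\]
Consider the absorbing chain on $U$ with these transition probabilities, whose first state is drawn from $\bQ_0[a,*]$ and may be $\dagger$. It moves from $u$ to $\dagger$ with probability $\bP[u,b]/\phi(u)$. The factors $\phi$ telescope, so the states that it visits before $\dagger$ form a sample of the bridge. Let $\mu_0(u)$ be the expected number of visits to $u$, so that $\sum_u\mu_0(u)=\len$.

\medskip\noindent\textbf{Clones.}
Let $\delta=1/\polylog N$ be a parameter, to be fixed in Section~\ref{sec:analysis}. Replace each $u\in U$ by $M_u$ clones, where $M_u$ is a positive integer with $\mu_0(u)/\delta\le M_u\le1+2\mu_0(u)/\delta$. Let $\Omega$ be the set of clones and let $\bar x$ be the vertex of clone $x$. We also set $\bar\dagger=b$. The \emph{cloned chain} picks a uniformly random clone at every visit. Its transition matrix and initial distribution are
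\[
\bQ[x,y]=\bQ_0[\bar x,\bar y]/M_{\bar y},\qquad \sigma_0(y)=\bQ_0[a,\bar y]/M_{\bar y}.
\]
From now on, Green's functions refer to this chain. Let $\mu(x)$ be the expected number of visits to $x$ and let $p(x)$ be the probability of visiting $x$, both when starting from $\sigma_0$. Then
\begin{equation}\label{eq:clones}
p(x)=\frac{\mu(x)}{g(x,x)}\le\mu(x)\le\delta,\qquad |\Omega|\le|U|+\frac{2\,\len}{\delta}.
\end{equation}
For $W\subseteq\Omega$, let $m_W(u)$ be the number of clones of $u$ in $W$, and let $f_W(u)=f(u)\,m_W(u)/M_u$.

We will only work on bridges for which $\len\le N^2$ and the values of $f$ are rationals with $O(\log^2N)$ bits. Since $\delta\ge1/N$, we then have $|\Omega|\le N^4$. All entries of $\bQ$ and $\sigma_0$, and hence all $p(x)$, are at least $2^{-O(\log^2N)}$. The parameters defined below depend only on these bounds and not on $\delta$.

\subsection{The Coarse Walk}\label{sec:coarse}

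\subsubsection{Ranks}
Compute estimates $\tilde p(x)$ within a factor $2$ of $p(x)$, and call $\lfloor\log_2\tilde p(x)\rfloor$ the \emph{class} of $x$. Then give each $x$ an independent \emph{height}, which is at least $j$ with probability $2^{-j}$ for $j=0,1,2,\ldots$. Number the pairs (class, height) that occur as $1,2,\ldots$ in increasing lexicographic order, and let the \emph{rank} $r(x)$ be the number of the pair of $x$. W.h.p.\ all ranks are at most a fixed $L=O(\log^3N)$. By construction,
\begin{equation}\label{eq:monotone}
r(x)\le r(v)\quad\Longrightarrow\quad p(x)\le8\,p(v).
\end{equation}
Let $W_i=\{x:r(x)\le i\}$ and $g_i=g_{W_i}$. Thus $g_0=0$ and $g_L=g$. Let $h_v(x)$ be the probability that the chain started at $x$ visits $v$ before it leaves $W_{r(v)}$.

We also need the reversed chain $\bQ^*[x,y]=\mu(y)\bQ[y,x]/\mu(x)$. It is substochastic because $\mu=\sigma_0+\mu\bQ$, and its Green's functions are $g^*_W(x,y)=\mu(y)g_W(y,x)/\mu(x)$. Define $h^*_v(x)$ for it in the same way as $h_v(x)$. For $i=r(v)$, applying \eqref{eq:green} to the two chains gives
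\begin{equation}\label{eq:dual}
g_i(x,v)=h_v(x)\,g_i(v,v),\qquad g_i(v,x)=\frac{\mu(x)}{\mu(v)}\,h^*_v(x)\,g_i(v,v).
\end{equation}

\begin{lemma}\label{lem:records}
There is a $\Lambda=O(\log^4N)$ such that w.h.p., for all $x\in\Omega$, we have $\sum_vh_v(x)\le\Lambda$ and $\sum_vh^*_v(x)\le\Lambda$.
\end{lemma}
\begin{proof}
Fix $x$ and a pair $(j,j')$ of a class and a height. For a trajectory from $x$, let $Z$ count the distinct states with this pair that are visited before any state with a larger pair. Fix the trajectory and reveal the heights in order of first visit. A state of class $j$ with height at least $j'$ has height greater than $j'$ with probability $1/2$. Hence $\Pr[Z\ge t]\le2^{-t}$ and $\E(3/2)^Z\le2$.

For fixed heights, the average of $Z$ over trajectories is the sum of $h_v(x)$ over the states $v$ with pair $(j,j')$. By Jensen's and Markov's inequalities, this sum is $O(\log N)$ w.h.p. Now take a union bound over $x$ and over the $O(\log^3N)$ pairs with $j'=O(\log N)$, and add up the sums. The same proof applies to $\bQ^*$.
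\end{proof}

\subsubsection{Regions and Cells}
Assume that the conclusion of Lemma~\ref{lem:records} holds, and set
\[
\beta=\frac1{10\Lambda},\qquad\kappa=\frac{\beta^2}{2},\qquad\theta=\frac{\beta}{20}.
\]
In Lemma~\ref{lem:regions} we compute sets $U_v\subseteq U$, one for each $v\in\Omega$, with two properties.
\begin{description}
\item[(R1)] Every vertex belongs to at most $D=\polylog N$ of the sets $U_v$.
\item[(R2)] The \emph{region} $R_v=\{v\}\cup\{x\in W_{r(v)}:\bar x\in U_v\}$ contains every $x$ with $h_v(x)\ge\kappa$.
\end{description}

\begin{lemma}\label{lem:cover}
For every $x\in\Omega$ there is a $v\in\Omega$ with
$g_{R_v}(x,v)\ge\frac\beta2\,g(v,v)$ and $g_{R_v}(v,x)\ge\frac\beta2\,g(x,x)$.
\end{lemma}
\begin{proof}
We have $g(x,x)=\sum_{i\ge r(x)}\big(g_i(x,x)-g_{i-1}(x,x)\big)$. Term $i$ counts the visits to $x$ that occur before the chain leaves $W_i$, and at or after its first visit to a state of rank $i$. So this term is at most $\sum_{v:r(v)=i}h_v(x)g_i(v,x)$. For $v$ with $r(v)\ge r(x)$, define
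\[
a_v=\frac{g_{r(v)}(x,v)}{g(v,v)},\qquad b_v=\frac{g_{r(v)}(v,x)}{g(x,x)}.
\]
We have shown that $\sum_vh_v(x)b_v\ge1$. By \eqref{eq:dual}, \eqref{eq:clones} and \eqref{eq:monotone},
\[
h_v(x)\,b_v=a_v\,h^*_v(x)\,\frac{p(x)}{p(v)}\le8\,a_v\,h^*_v(x).
\]
By Lemma~\ref{lem:records}, the terms with $b_v<\beta$ contribute at most $\beta\Lambda$ to the sum, and the terms with $a_v<\beta$ contribute at most $8\beta\Lambda$. Since $9\beta\Lambda<1$, some $v$ has both $a_v\ge\beta$ and $b_v\ge\beta$.

Fix this $v$ and let $i=r(v)$. We have $h_v(x)\ge a_v\ge\beta$, so $x\in R_v$. Now let $z\notin R_v$, so that $h_v(z)<\kappa$ by (R2). First, $g_i(z,v)\le\kappa\,g(v,v)\le\frac\beta2g(v,v)$. Second, the chain from $z$ visits $x$ before leaving $W_i$ with probability at most $h_v(z)/h_v(x)\le\beta/2$, so $g_i(z,x)\le\frac\beta2g(x,x)$. The strong Markov property at the exit from $R_v$ now gives
\[
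g_{R_v}(x,v)\ge g_i(x,v)-\tfrac\beta2g(v,v),\qquad g_{R_v}(v,x)\ge g_i(v,x)-\tfrac\beta2g(x,x).\qedhere
\]
\end{proof}

Say that $x$ is \emph{tied} to $v$ if
\begin{equation}\label{eq:tied}
g_{R_v}(x,v)\ge\theta\,g(v,v)\qquad\text{and}\qquad g_{R_v}(v,x)\ge\theta\,g(x,x).
\end{equation}
Assign each $x$ to one $v$ to which it is tied. The states assigned to $v$ form the \emph{cell} $C_v\subseteq R_v$, and empty cells are ignored. The \emph{layer} of $C_v$, and of each $x\in C_v$, is $\lambda(x)=r(v)$. We set $\lambda(\dagger)=\infty$.

\begin{definition}[Coarse Walk]
For $x\in C_v$, let $\bH[x,*]$ be the law of the first state outside $R_v$ visited by the cloned chain from $x$. The \emph{coarse walk} is the absorbing chain $\bH$. We write $\pi_v$ for the law of the first state outside $R_v$ visited by the cloned chain from $v$.
\end{definition}

\begin{lemma}\label{lem:properties}
Let $B=\lceil8\Lambda/\theta\rceil$. The coarse walk has the following properties.
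\begin{description}
\item[(C1)] For $x\in C_v$ and all $z$, we have $\bH[x,z]\le B\,\pi_v(z)$.
\item[(C2)] From any start, the expected number of visits to a given cell is at most $B$. From $\sigma_0$ it is at most $\delta/\theta$.
\item[(C3)] From any start and for any $i$, the expected number of visits to layer $i$ before the first visit to a higher layer is at most $B$.
\item[(C4)] Fix a layer $i$ and a cell $C_w$. For every cell $C_v$ of layer $i$, start one coarse walk from $\pi_v$. The expected total number of visits that these walks make to $C_w$, each before its first visit to a layer $\ge i$, is at most $B$.
\end{description}
\end{lemma}
\begin{proof}
By \eqref{eq:green} and \eqref{eq:tied}, the cloned chain from $v$ visits $x$ before leaving $R_v$ with probability at least $\theta$. Thus $\pi_v(z)\ge\theta\,\bH[x,z]$, which proves (C1).

For the other parts, run the cloned chain from a state $y$ and read off the coarse walk at its successive exits from regions. The coarse walk may begin at time $0$, or at any stopping time before which the cloned chain stays in $W_i$. As long as the coarse walk jumps from layers at most $i$, its regions lie in $W_i$, so the cloned chain stays in $W_i$. By \eqref{eq:tied}, every jump from $C_v$ contributes at least $\theta g(v,v)$ visits to $v$ in conditional expectation, and different jumps occupy disjoint time intervals. Therefore
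\begin{equation}\label{eq:count}
\E[\text{coarse visits to $C_v$ before the first visit to a layer above $i$}]\le\frac{g_i(y,v)}{\theta\,g(v,v)}.
\end{equation}
For $i=L$ the right side is at most $1/\theta$, and its average over $y\sim\sigma_0$ is $p(v)/\theta\le\delta/\theta$. This is (C2). For $r(v)=i$ the right side is at most $h_v(y)/\theta$, and summing over $v$ with Lemma~\ref{lem:records} gives (C3).

In (C4) we may assume that $r(w)<i$. Start the cloned chain at $v$ and begin the coarse walk at the exit from $R_v$. By \eqref{eq:count}, \eqref{eq:dual} and \eqref{eq:monotone}, the expected number of visits to $C_w$ is at most
\[
\frac{g_i(v,w)}{\theta\,g(w,w)}\le\frac{h^*_v(w)}{\theta}\cdot\frac{p(w)}{p(v)}\le\frac{8\,h^*_v(w)}{\theta}.
\]
Summing over $v$ with Lemma~\ref{lem:records} completes the proof.
\end{proof}

\subsection{Sampling the Coarse Walk}\label{sec:stock}
This subsection uses only (C1)--(C4). For a distribution $\sigma$ and a \emph{ceiling} $\ell\in\{1,\ldots,L+1\}$, a \emph{$(\sigma,\ell)$-path} is a coarse walk whose first state has law $\sigma$, stopped at its first state of layer at least $\ell$. It may consist of a single state. Our goal is to sample a $(\sigma_0,L+1)$-path.

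A \emph{deck} for the cell $C_v$ is a sequence of paths, which we call \emph{cards}. The deck is \emph{fresh} if its cards are independent $(\pi_v,r(v))$-paths. For now, suppose that every cell has infinitely many decks of infinitely many cards. Lemma~\ref{lem:load} shows that only a few are ever touched.

To \emph{draw} from a deck at a state $x\in C_v$, go through the cards in order and accept a card with first state $z$ with probability $\bH[x,z]/(B\pi_v(z))$. This is at most $1$ by (C1). Remove the first accepted card. What is left, namely the other cards in their places and the position of the hole, is the \emph{remainder}.

\begin{lemma}\label{lem:draw}
A card drawn from a fresh deck at $x$ is an $(\bH[x,*],\lambda(x))$-path, and it is independent of the remainder. If the hole is filled with an independent $(\bH[x,*],\lambda(x))$-path, then the resulting deck is fresh.
\end{lemma}
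\begin{proof}
Each card is accepted with probability $1/B$. Condition on the position of the first acceptance. The cards are still independent, and the accepted card has the stated law, whatever the position is. This proves the first claim. It follows that the pair (remainder, new path) has the same law as the pair (remainder, drawn card), and the second pair forms the original deck.
\end{proof}

A \emph{walker} $(\sigma,\ell)$ is a process whose task is to build a $(\sigma,\ell)$-path. Algorithm~\ref{alg:batch} serves a batch of walkers and then repairs the decks.

\begin{algorithm}[H]
\caption{Serving a batch of walkers}\label{alg:batch}
\begin{enumerate}
\item Mark all decks as unopened. The given walkers form wave $0$.
\item For $j=0,1,\ldots,L$:
\begin{enumerate}
\item Each walker $(\sigma,\ell)$ of wave $j$ samples its first state from $\sigma$.
\item Repeat in synchronous rounds until the wave is finished. Each walker whose current state $x$ has $\lambda(x)<\ell$ opens the first unopened deck of the cell of $x$. Walkers at the same cell take different decks, in a fixed order. The walker draws a card at $x$, appends it to its path, and moves to the last state of the card.
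\item If $j\ge1$, each walker puts its path into the hole for which it was created.
\item For each draw made in this wave, at a state $x$, create a walker $(\bH[x,*],\lambda(x))$ in wave $j+1$ to fill the hole.
\end{enumerate}
\item Return the paths of wave $0$.
\end{enumerate}
\end{algorithm}

The ceilings in wave $j$ are at most $L+1-j$, and a walker with ceiling $1$ makes no draw. So all holes are filled by the end of wave $L$.

\begin{lemma}\label{lem:batch}
Suppose that the decks of all layers below the largest ceiling in the batch are fresh and independent. Then, conditioned on the paths of the earlier waves, the walkers $(\sigma,\ell)$ of any wave build independent $(\sigma,\ell)$-paths. After the batch, these decks are fresh, independent of each other, and independent of the returned paths.
\end{lemma}
\begin{proof}
No deck is opened twice in a batch, and the choice of a deck does not depend on any remainder. By Lemma~\ref{lem:draw} and induction over the draws, we may therefore generate each drawn card anew, as an $(\bH[x,*],\lambda(x))$-path. Conditioned on all first states and drawn cards so far, the unopened decks and the remainders are mutually independent. The unopened decks are fresh, and each remainder has the law that results from a draw at its state $x$.

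All states of a card drawn at $x$, except the last, have layer less than $\lambda(x)<\ell$. So a walker never passes its stopping point, and the strong Markov property gives the first claim.

Let $\mathcal F_j$ consist of the paths of waves $0,\ldots,j$ and the remainders left by waves $0,\ldots,j-1$. A path determines the states at which its walker drew cards. Hence $\mathcal F_j$ determines the set $O_j$ of decks opened in wave $j$, and also the walkers of wave $j+1$. Given $\mathcal F_j$, the paths of wave $j+1$ have the required laws and are independent of each other and of the remainders in $O_j$. By Lemma~\ref{lem:draw}, the refilled decks in $O_j$ are therefore fresh and independent given $\mathcal F_j$. They are determined by $\mathcal F_{j+1}$. Finally, given $\mathcal F_L$, the decks that were never opened are fresh and independent.

Thus, starting from $\mathcal F_0$, the final decks are revealed in stages. Each stage selects unrevealed decks on the basis of the past, and their contents are fresh and independent given the past. To see that this gives the product law, take a bounded test function of mean $1$ under the fresh law for each of finitely many decks. The product of these functions over the decks revealed so far is a martingale, so the full product has expectation $1$ given $\mathcal F_0$.
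\end{proof}

For a cell $C$, let $\Phi_C(\sigma,\ell)$ be the expected number of visits to $C$ on a $(\sigma,\ell)$-path, not counting its last state. By (C2), $\Phi_C\le B$. Call a batch \emph{light} if, for every cell $C$, the sum of $\Phi_C$ over its walkers is at most $B$.

\begin{lemma}\label{lem:load}
There are $T,K_1,K_2=\polylog N$ such that the following hold w.h.p.\ for a light batch of at most $|\Omega|$ walkers, under the hypothesis of Lemma~\ref{lem:batch}. Every walker makes at most $T$ draws, every cell has at most $K_1$ decks opened, and every draw examines at most $K_2$ cards.
\end{lemma}
\begin{proof}
Consider one walker. Its draws in layer $i$ are visits to layer $i$ before any visit to a higher layer. By (C3) and Markov's inequality, from any start there are more than $2B$ such visits with probability at most $1/2$. By the Markov property, there are more than $2Bt$ with probability at most $2^{-t}$. So w.h.p.\ the walker makes at most $T=O(LB\log N)$ draws. Each card is accepted with probability $1/B$, so w.h.p.\ a given draw examines at most $K_2=O(B\log N)$ cards.

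Now fix a cell $C$. For a walker $(\sigma,\ell)$ that draws at $x_1,\ldots,x_k$, let
\[
Y=\sum_{i=1}^k\Big(\mathbf 1[x_i\in C]+\Phi_C\big(\bH[x_i,*],\lambda(x_i)\big)\Big).
\]
Apart from its last state, the path of the walker consists of the states $x_i$ and the non-final states of the cards drawn at them. Hence $\E Y=\Phi_C(\sigma,\ell)$. Also, $Y\le T(B+1)$ w.h.p.

Let $Z_j$ be the number of draws at $C$ before wave $j$, plus the sum of $\Phi_C$ over the walkers of wave $j$. Then $Z_0\le B$, and $Z_{j+1}$ is obtained from $Z_j$ by replacing each walker's term $\Phi_C$ by its $Y$. These variables $Y$ are conditionally independent by Lemma~\ref{lem:batch}. Apply Fact~\ref{fact:chernoff} to the variables $\min\{Y,T(B+1)\}$, with $\epsilon=1/(L+1)$. W.h.p.,
\[
Z_{j+1}\le\Big(1+\frac1{L+1}\Big)Z_j+O(LTB\log N).
\]
So every $Z_j$, including the total number $Z_{L+1}$ of draws at $C$, is at most $K_1=O(L^2TB\log N)$. We take the union bound one wave at a time. As long as the bounds hold, the next wave has at most $K_1|\Omega|$ walkers, so there are only polynomially many events.
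\end{proof}

A \emph{query} to the cell $C_v$ is one of three operations: sampling from $\pi_v$, sampling from $\bH[x,*]$ for a given $x\in C_v$, or evaluating $\bH[x,z]/\pi_v(z)$ for given $x\in C_v$ and $z\notin R_v$.

\begin{lemma}\label{lem:coarse}
For any constant $C$, the coarse walk from $\sigma_0$ can be sampled within total variation distance $N^{-C}$ using one sample from $\sigma_0$ and $\polylog N$ queries to each cell, made in $\polylog N$ rounds. The remaining work is $\tO(|\Omega|)$ and the remaining depth is $\polylog N$.
\end{lemma}
\begin{proof}
We keep $K_1$ decks of $K_2$ cards for each cell, and we build them for the layers $i=1,\ldots,L$ in turn. For layer $i$, we serve the batch that has one walker $(\pi_v,i)$ for each cell $C_v$ of that layer. This batch is light by (C4), and it uses only decks of lower layers. We serve it $K_1K_2$ times in succession, and the returned paths become the cards of layer $i$. At the end we serve the single walker $(\sigma_0,L+1)$, which is a light batch by (C2). We abort if a bound of Lemma~\ref{lem:load} is violated.

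Compare this with an ideal process that never aborts. In that process, each completed layer is extended for free to infinitely many infinite decks, using independent cards. By Lemma~\ref{lem:batch} and induction, all decks of completed layers are fresh and independent before every batch. So the output of the ideal process is exact. The two processes agree unless the real one aborts, which by Lemma~\ref{lem:load} w.h.p.\ does not happen in any of the $LK_1K_2+1$ batches.

A batch takes $O(LT)$ rounds and makes $O(K_1K_2)$ queries per cell. In each round we allocate decks by sorting. A path is stored as its first state, last state and length, together with pointers to the cards from which it was built. Each card is drawn at most once, and it points only to cards of lower layers. The pointers therefore form a forest of size $\tO(|\Omega|)$ and depth at most $L+1$, and we unfold the final path from it by prefix sums.
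\end{proof}

\subsection{Computing Regions and Exit Distributions}\label{sec:compute}
Every computation in this subsection has depth $\polylog N$ and succeeds w.h.p. We store $f$ together with the graph $G[U]$, and we look up single entries of $\bP$ in the sorted adjacency lists of $G$. Let $\bP_f$ be the $U\times U$ matrix with entries $\bP[u,u']f(u')$, and let $\Gamma_f=(\bI-\bP_f)^{-1}$.

\begin{lemma}\label{lem:solve}
With $\tO(\size(f))$ work we can multiply $\Gamma_f$ by a vector on either side, and estimate its diagonal within a factor $3/2$. For $W\subseteq\Omega$, we can do the same for $g_W$ with $\tO(|W|+\size(f_W))$ work.
\end{lemma}
\begin{proof}
Let $\mathbf D$ and $\mathbf F$ be the diagonal matrices on $U$ with entries $d_u$ and $f(u)$. Then $\Gamma_f=\mathbf F^{-1}\bM^{-1}\mathbf D$, where $\bM=\mathbf D\mathbf F^{-1}-\mathbf A_{U,U}$. The matrix $\bM$ is symmetric, its off-diagonal entries are negative, and its row sums are at least $d_u(1/\gamma-1)\ge1/(2\tau)$. It is dense only because of the added $\eta$, and it is the Schur complement onto $U$ of
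\[
\begin{bmatrix}\bM+\eta\mathbf 1\mathbf 1^{\top}&-\eta|U|\,\mathbf 1\\-\eta|U|\,\mathbf 1^{\top}&\eta|U|^2\end{bmatrix}.
\]
This matrix has $O(\size(f))$ nonzero entries. Its rows in $U$ have the same sums as those of $\bM$, and its last row sums to zero. So it satisfies the hypothesis of Fact~\ref{fact:solver}, and the $U\times U$ block of its inverse is $\bM^{-1}$. This proves the first claim.

After time $0$, the visits of the cloned chain to a vertex are spread evenly over its clones in $W$. Hence, for $x,y\in W$,
\begin{equation}\label{eq:lump}
g_W(x,y)=\mathbf 1[x=y]+\frac{\phi(\bar y)}{\phi(\bar x)\,m_W(\bar y)}\,(\Gamma_{f_W}-\bI)[\bar x,\bar y].
\end{equation}
So a product with $g_W$ reduces to a product with $\Gamma_{f_W}$. On the diagonal, $g_W(x,x)$ is a known convex combination of $1$ and $\Gamma_{f_W}[\bar x,\bar x]$, so the estimates carry over as well.
\end{proof}

Lemma~\ref{lem:solve} gives us $\phi$, $\mu_0$, the clones, the estimates $\tilde p$, and therefore the ranks. It also gives estimates $\tilde g_i(v,v)$ within a factor $2$ of $g_i(v,v)$, for all $i$ and all $v\in W_i$. Let
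\[
\cost(v)=|R_v|+\sum_{u\in U_v}(1+\deg_U(u)).
\]
By (R1), $\sum_v\cost(v)\le(D+1)|\Omega|+D\,\size(f)$. The support of $f_{R_v}$ lies in $U_v\cup\{\bar v\}$, and every edge inside it has an endpoint in $U_v$. So $\size(f_{R_v})=O(\cost(v))$, and we can build the induced graph on this support with $\tO(\cost(v))$ work.

\begin{lemma}\label{lem:regions}
Sets $U_v$ satisfying (R1) and (R2), and the cells, can be computed with $\tO(|\Omega|+\size(f))$ work. After that, a query to $C_v$ takes $\tO(\cost(v))$ work.
\end{lemma}
\begin{proof}
\emph{Regions.} We use the standard bitwise test for heavy coordinates \cite{CM}. Fix a rank $i$. For a vertex $u$ with a clone $x\in W_i$, and a state $v$ of rank $i$, let
\[
s_v(u)=\big(g_i(x,v)-\mathbf 1[x=v]\big)/\tilde g_i(v,v).
\]
By \eqref{eq:lump}, this does not depend on the choice of $x$. By Lemma~\ref{lem:records}, $\sum_vs_v(u)\le2\Lambda$. If $x\ne v$ and $h_v(x)\ge\kappa$, then $s_v(u)\ge\kappa/2$.

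Throw the states of rank $i$ independently into $\lceil16\Lambda/\kappa\rceil$ buckets. If $s_v(u)\ge\kappa/2$, then with probability at least $1/2$ the other states in the bucket of $v$ contribute at most $\kappa/4$. In that case $v$ carries at least two thirds of the bucket's total. For each bucket, bit position and bit value, one product with $g_i$ gives, for all $u$ at once, the sum of $s_v(u)$ over the states $v$ in the bucket whose names have that value in that position. For each $u$ and each bucket, form a name by choosing the heavier value in every position. If this is the name of a state $v$ of rank $i$, add $u$ to $U_v$. We repeat this $O(\log N)$ times for every rank. Then (R2) holds w.h.p., and (R1) holds with $D=O(L\Lambda\kappa^{-1}\log N)$.

\emph{Cells.} For each $v$, compute row $v$ and column $v$ of $g_{R_v}$. Assign $x$ to any $v$ with $g_{R_v}(x,v)\ge\frac\beta5\tilde g_L(v,v)$ and $g_{R_v}(v,x)\ge\frac\beta5\tilde g_L(x,x)$. The state given by Lemma~\ref{lem:cover} passes this test, and every state that passes it satisfies \eqref{eq:tied}. Both implications hold with a constant factor to spare.

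\emph{Queries.} Write $R=R_v$. The chain from $x\in R$ leaves $R$ at $z$ with probability $\sum_{y\in R}g_R(x,y)\bQ[y,z]$. So rows $x$ and $v$ of $g_R$ give the ratio $\bH[x,z]/\pi_v(z)$.

To sample an exit from $x$, where possibly $x=v$, first pick the last state $y\in R$ with probability $g_R(x,y)\big(1-\sum_{y'\in R}\bQ[y,y']\big)$. The inner sums for all $y$ come from one product with $\bP_{f_{R}}$. Then sample from $\bQ[y,*]$ conditioned on lying outside $R$, as follows. Number the clones of each vertex consecutively. Up to diagonal scalings, $\bQ_0$ is the sum of a sparse matrix and a constant matrix. So after $\tO(|\Omega|+\size(f))$ preprocessing, done once for the bridge, any prefix sum of any row of $\bQ$ takes polylogarithmic time. We subtract the contribution of $R$, which takes $\tO(|R|)$ work, and find the sample by binary search.
\end{proof}

\subsection{Analysis of the Recursion}\label{sec:analysis}
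We now fix $\delta=\theta/(6D)$. To \emph{expand} a bridge, we construct its cells and sample its coarse walk $Y_0,Y_1,\ldots,Y_t=\dagger$ from $\sigma_0$. By \eqref{eq:clones} and Lemmas~\ref{lem:coarse}--\ref{lem:regions}, this takes $\tO(\size(f)+\len)$ work and $\polylog N$ depth.

\begin{lemma}\label{lem:gaps}
For each $j<t$, let $C_v$ be the cell of $Y_j$, and follow $\bar Y_j$ by an independent sample of $\Br(f_{R_v},\bar Y_j,\bar Y_{j+1})$. If the coarse walk is exact, then the concatenation of these pieces has law $\Br(f,a,b)$.
\end{lemma}
\begin{proof}
Given the coarse walk, the parts of the cloned chain strictly between consecutive coarse states are independent. The part between $x\in C_v$ and $z$ equals $(y_1,\ldots,y_k)\in R_v^k$ with probability proportional to $\bQ[x,y_1]\cdots\bQ[y_k,z]$. Sum this over all clones in $R_v$ of given vertices $u_1,\ldots,u_k$. The factors $\phi$ telescope, and we obtain
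\[
\bP[\bar x,u_1]f_{R_v}(u_1)\cdots f_{R_v}(u_k)\bP[u_k,\bar z]
\]
times a factor that depends only on $x$ and $z$. Finally, the cloned chain projects to $\Br(f,a,b)$.
\end{proof}

If $U_v=\emptyset$, then the new bridge is a geometric number of repetitions of $\bar v$, and we sample it directly. The other new bridges are the \emph{children} of the expanded bridge. Level $0$ of the recursion is the initial bridge, and level $j+1$ consists of the children of the bridges in level $j$. All bridges of a level are expanded in parallel.

In the next lemma we consider the \emph{ideal} recursion. There, each randomized construction of ranks, regions and cells is conditioned on its success, and each coarse walk is exact.

\begin{lemma}\label{lem:recursion}
W.h.p.\ the ideal recursion has $O(\log N)$ levels, and in every level the values $\size(f)$ sum to $\tO(m)$ and the values $\len$ sum to $O(\tau\log N)$.
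\end{lemma}
\begin{proof}
Stop the recursion as soon as one of these three bounds fails. Each level multiplies a value of $f$ by a ratio of integers that are at most $N^4$. So every bridge that we expand satisfies the restrictions stated at the end of Section~\ref{sec:bridges}.

A child created by a jump from $C_v$ has size at most $3\sum_{u\in U_v}(1+\deg_U(u))$. By (C2) and (R1), the expected total size of the children of a bridge is at most
\[
\frac\delta\theta\cdot3D\,\size(f)=\frac12\,\size(f).
\]
Let $S_j$ be the total size of level $j$. Then $\E S_j\le2^{-j}(n+2m)$, so w.h.p.\ there are $O(\log N)$ levels.

By (C2) and the Markov property, w.h.p.\ every cell is visited $O(B\log N)$ times. In that case the children of one bridge have total size $O(BD\log N)\cdot\size(f)=\tO(m)$. Given level $j$, its bridges are expanded independently. Applying Fact~\ref{fact:chernoff} with $\epsilon=1/2$ to the truncated totals gives $S_{j+1}\le\frac34S_j+\tO(m)$ w.h.p. Hence $S_j=\tO(m)$ for all $j$.

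For the lengths, imagine completing the bridges of level $j$ by exact samples. By Lemma~\ref{lem:gaps}, this produces the initial bridge, whose length $k$ is geometric with $\E e^{k/(4\tau)}\le3$. The sum of $\len$ over level $j$ is at most the conditional expectation of $k$ given the history so far. By Jensen's and Markov's inequalities, this exceeds $4\tau t$ with probability at most $3e^{-t}$.
\end{proof}

\subsection{Numerical Precision}\label{sec:precision}
The entries of $\bP$, the values of $f$ and the integers $M_u$ are stored exactly, so no error is passed from one level to the next. Every other number is obtained from these through a constant number of nested sums, products, quotients and linear systems. By the bounds in Section~\ref{sec:bridges}, all these numbers are at most $2^{O(\log^2N)}$, and all denominators are at least $2^{-O(\log^2N)}$. So by Fact~\ref{fact:solver}, we can compute each of them to absolute error $2^{-\log^3N}$ using $\polylog N$ bits.

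The computed numbers are used in two ways. First, they determine the clones, ranks, regions and cells. Every such choice has a constant factor of slack, so its outcome is still valid, and our analysis applies to all valid outcomes. Second, they give the probabilities of random choices, namely the endpoint $b$, the first states of walkers, and the acceptance of cards. For every constant $C$, each such choice is within total variation distance $N^{-C}$ of the exact one. There are polynomially many of them, so the exact and the approximate executions can be coupled to agree w.h.p.

\subsection{Putting It All Together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample the endpoint $b$ of the initial bridge using one product with $\Gamma_f$, where $f\equiv\gamma$, and run the recursion. Abort with an arbitrary output if some construction is seen to fail or some resource bound is exceeded. Each level takes $\tO(m+\tau)$ work and $\polylog N$ depth, and there are $O(\log N)$ levels. We then put the pieces in order by prefix sums along the recursion tree.

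There are polynomially many expansions. By Lemmas~\ref{lem:records}, \ref{lem:coarse}, \ref{lem:solve}, \ref{lem:regions} and~\ref{lem:recursion} and Section~\ref{sec:precision}, the algorithm can be coupled to agree w.h.p.\ with the ideal recursion. By Lemma~\ref{lem:gaps}, its result therefore agrees w.h.p.\ with an exact sample of $(X_1,\ldots,X_k)$.

Run $O(\log N)$ independent copies, take the first one with $k\ge\tau$, and output $s$ followed by its first $\tau$ vertices. W.h.p.\ such a copy exists. Choosing it causes no bias, because $k$ is independent of the walk. The total error, including the $N^{-c-1}$ caused by $\eta$, is at most $N^{-c}$.
\end{proof}

\section{Tight Bounds in the Congested Clique}
We prove the two parts of Theorem~\ref{thm:cc} separately.

\begin{lemma}\label{lem:upper}
For an output assignment of load $q\le n^2$, the walk can be sampled within total variation distance $n^{-c}$ in $\tO(1+q/n)$ rounds.
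\end{lemma}
\begin{proof}
We have $\tau\le nq\le n^3$, so $\log N=O(\log n)$. Run Theorem~\ref{thm:main}, with $c+1$ in place of $c$, on an exclusive-read exclusive-write PRAM with $\Pi=\tO(m+\tau)$ processors for $\polylog n$ steps. Each machine simulates $\lceil\Pi/n\rceil$ processors. Memory locations are mapped to machines by a $\Theta(\log n)$-wise independent hash function, whose seed is broadcast at the start.

The locations accessed in one step are distinct and do not depend on the hash function. By the tail bound for limited independence \cite{BR}, w.h.p.\ every machine receives $O(\Pi/n+\log n)$ requests, and we abort otherwise. Lenzen's routing delivers the requests and the replies in $O(1+\Pi/n^2)$ rounds. This is $\tO(1+q/n)$, since $m\le n^2$ and $\tau\le nq$. In the same way, each machine writes its at most $n$ edges into memory at the start, and reads its at most $q$ steps at the end.
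\end{proof}

\begin{lemma}\label{lem:lower}
For an output assignment of load $q$ with $n\le q\le n^2$, every algorithm that samples the walk within total variation distance $1/4$ on all connected unweighted graphs takes $\Omega(q/(n\log n))$ rounds.
\end{lemma}
\begin{proof}
Let $i$ be a machine that has $q$ steps. Choose $q'=\lfloor q/400\rfloor$ of its steps, so that no two are consecutive and none is step $1$. Let $G$ contain each possible edge independently with probability $1/2$. With probability $1-o(1)$, $G$ is connected and has minimum degree at least $n/3$.

Consider the true walk on such a graph. Call a chosen step $t$ \emph{bad} if its edge contains vertex $i$ or equals the edge of an earlier chosen step. The earlier chosen steps are determined by $X_0,\ldots,X_{t-2}$. Given these vertices, step $t$ uses any particular edge with probability at most $2(3/n)^2$, and it touches $i$ with probability at most $6/n$. So for large $n$ it is bad with probability at most $18q'/n^2+6/n\le1/20$. By Markov's inequality, with probability at least $9/10$ at most half of the chosen steps are bad.

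Call an output of machine $i$ \emph{informative} if it contains at least $q'/2$ distinct unordered pairs that avoid $i$. Then, with probability at least $9/10-1/4-o(1)\ge1/2$, machine $i$ gives an informative output in which all pairs are edges of $G$. Fix all random bits of the algorithm and all edges at $i$ so that this probability is still at least $1/2$.

The output of machine $i$ is now a function of the messages it receives. If the algorithm takes $\rho$ rounds, there are at most $2^{O(\rho n\log n)}$ possible outputs. For any fixed informative output, all its pairs are edges with probability at most $2^{-q'/2}$. The union bound gives $2^{O(\rho n\log n)-q'/2}\ge1/2$, and therefore $\rho=\Omega(q/(n\log n))$.
\end{proof}

Theorem~\ref{thm:cc} follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\section{Conclusion}
On undirected graphs with polynomially bounded integer weights, a random walk can be sampled approximately in polylogarithmic depth with nearly the same work as taking its steps one at a time. In the \cc{}, for output assignments of load between $n$ and $n^2$, the cost of sampling a walk is the cost of delivering it, up to polylogarithmic factors. This shows that the bound of \cite{PRS} is nearly optimal for a single receiver and $n\le\tau\le n^2$, and that up to a factor of about $n$ can be gained by distributing the output.

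Sections~\ref{sec:coarse} and~\ref{sec:stock} do not use reversibility, so directed graphs are a natural next case. It would also be interesting to know whether near-linear work is compatible with depth $O(\log N)$, or with $O(\log\tau)$ rounds in the MPC model.

\end{document}
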